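# A short convergence proof for bi-objective stochastic dual dynamic programming with endpoint cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Dowson, Morton, and Downward state that their bi-objective stochastic dual dynamic programming algorithm almost surely finds the Pareto frontier in finitely many iterations. We show that this statement needs a correction. On a two-stage instance, with a solver meeting all of their assumptions, the algorithm has a positive probability of never finding one vertex of the frontier. We make one change: each cut is stored at the two ends of the range of weights over which its bases remain optimal. We then give a short proof of the full conclusion under the original assumptions, namely finite stagewise-independent noise, relatively complete recourse, sufficiently large artificial bounds, and a deterministic solver with lexicographic tie-breaking. The same proof covers the unchanged algorithm on almost every run that generates finitely many distinct cuts.

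**Keywords** bi-objective · finite convergence · stochastic dual dynamic programming · stochastic programming

## 1 Introduction

A multistage stochastic linear program with two objectives takes the form:

$$
\begin{aligned}
\min_{\pi}\quad & z(\pi)=\mathbb{E}\Big[\sum_{t=1}^T C_t(\omega_t)x_t\Big]\\
\text{s.t.}\quad & A_1x_1=b_1\\
& T_t(\omega_t)x_{t-1}+W_t(\omega_t)x_t=g_t(\omega_t), && t=2,\dots,T\\
& x_t\ge 0, && t=1,\dots,T.
\end{aligned}
\tag{1}
$$

Each matrix $C_t$ has two rows, $\omega_1$ is deterministic, and a *policy* $\pi$ chooses a feasible $x_t$ as a function of $\omega_1,\dots,\omega_t$. We call $z(\pi)\in\mathbb{R}^2$ the *cost vector* of $\pi$.

**Definition 1** A point $z$ of a set $Z\subseteq\mathbb{R}^2$ is *non-dominated* if no other point $z'\in Z$ satisfies $z'\le z$. The *Pareto frontier* of (1) consists of the non-dominated cost vectors, and a policy that attains one is *Pareto-optimal*.

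Dowson, Morton, and Downward [3] approach (1) by combining stochastic dual dynamic programming (SDDP) [5] with the bi-objective simplex method [4] and the saddle cuts of [2]. Their main result, [3, Theorem 4], asserts that the algorithm almost surely obtains, in finitely many iterations, Pareto-optimal policies that describe the whole frontier. The argument runs an induction along the frontier for a deterministic two-stage method, randomizes that method, and then passes to many stages using the convergence theory of [2].

That theorem is false as stated, so we do not prove it verbatim. The difficulty is that new cuts create new weights and new weights create new cuts, and this process can stall short of a vertex of the frontier. We remove the difficulty by changing how a cut is stored. The sampling, the weight update, the assumptions, and the conclusion are those of [3].

Several ingredients come from earlier work. The plan of showing that the cuts settle down, and then using the fact that every sample recurs, is that of Philpott and Guan [6]. That one basis yields cuts over a range of weights is classical parametric programming. It is used in [3] to discard cuts and by An, Lee, and Parragh [1] to reuse them. Closest to our change is the work of Raith, Lusby, and Sohrabi Yousefkhan [7], who solve the subproblem parametrically and prove finite termination of a different, deterministic, two-stage method. We also follow [7] in writing the cost-to-go variable as a vector.

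This paper provides:

- i) a short proof of the conclusion of [3, Theorem 4], under its hypotheses, when cuts are stored at their endpoints;
- ii) by the same proof, that conclusion for the unchanged algorithm on almost every run with finitely many distinct cuts; and
- iii) a counterexample showing that the finiteness condition in ii) cannot be dropped.

The proof consists of two brief lemmas and one telescoping sum. It needs no two-stage theory, no saddle-function structure, and no convergence theorem for single-objective SDDP.

Section 2 fixes notation and assumptions. Section 3 states the algorithm and proves i) and ii). Section 4 gives the counterexample.

## 2 Preliminaries

### 2.1 The bi-objective simplex method

For a *weight* $\lambda\in[0,1]$, let $w(\lambda)=(\lambda,1-\lambda)^\top$. Consider a linear program that has an optimal solution at every weight:

$$
LP(\lambda)=\min\{w(\lambda)^\top Cv : Av=b,\ v\ge 0\}.
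$$

The dual solution and the reduced costs of a basis $\mathcal B$ are affine in $\lambda$ and do not involve $b$. Hence the weights at which $\mathcal B$ is dual feasible form a closed interval $I(\mathcal B)\subseteq[0,1]$ that does not depend on $b$.

At $\lambda>0$, the *weight update* of [3] starts from an optimal basis and pivots, if necessary, to an optimal basis $\mathcal B$ with $\min I(\mathcal B)<\lambda$. It returns $\lambda'=\min I(\mathcal B)$. We use the following parts of [3, Assumptions 1 and 2].

**Assumption 1** *The solver is deterministic: the optimal basis and the weight update that it returns depend only on its input.*

**Assumption 2** *At a weight $\lambda>0$, the solver returns an optimal solution whose second objective is smallest among the optimal solutions.*

If $v$ is the solver's solution at $\lambda>0$ and $\lambda'$ is the updated weight, then

$$
LP(s)=w(s)^\top Cv\qquad\text{for all } s\in[\lambda',\lambda].
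\tag{2}
$$

Indeed, the basic solution $v_{\mathcal B}$ is optimal throughout $[\lambda',\lambda]$. The solution $v$ ties with $v_{\mathcal B}$ at weight $\lambda$ and, by Assumption 2, is no worse at weight $0$. It is therefore no worse at any weight in between.

### 2.2 Stochastic dual dynamic programming

Let $X_t(x_{t-1},\omega)$ be the set of feasible stage-$t$ decisions in (1). Call $x_t$ *achievable* if some feasible sequence of decisions leads to it. At weight $\lambda$, the dynamic programming recursion is:

$$
V_t(x_{t-1},\lambda,\omega)=\min_{x_t\in X_t(x_{t-1},\omega)} w(\lambda)^\top C_t(\omega)x_t+Q_t(x_t,\lambda),
\tag{3}
$$

where $Q_t(x,\lambda)=\mathbb{E}[V_{t+1}(x,\lambda,\omega_{t+1})]$ and $Q_T=0$. A *continuation* from $x_t$ is a policy for stages $t+1,\dots,T$, so $Q_t(x_t,\lambda)$ is the least weighted expected cost of a continuation. In the first stage we write $V_1(\lambda)=\min_\pi w(\lambda)^\top z(\pi)$. The next two assumptions are contained in [3, Assumptions 3–6].

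**Assumption 3** *The noise terms $\omega_t$ are independent, and each has a finite support $\Omega_t$.*

**Assumption 4** *Problem (3) has an optimal solution for every stage, weight, outcome, and achievable incoming state.*

In [3], a decision may depend only on $(x_{t-1},\omega_t)$. The policies that we construct have this form, and the restriction does not alter the frontier. Indeed, given any policy, the decisions $y_1=x_1$ and $y_t=\mathbb{E}[x_t\mid y_{t-1},\omega_t]$ have the same cost vector. They are feasible because $\mathbb{E}[x_{t-1}\mid y_{t-1},\omega_t]=y_{t-1}$.

The algorithm keeps a list $S_t$ of *cuts* $(s,\alpha,\beta)$ for each $t<T$, and approximates (3) by:

$$
\begin{aligned}
V_t^S(x_{t-1},\lambda,\omega)=\min_{x_t,\mu_t,\varphi_t}\quad & w(\lambda)^\top\big(C_t(\omega)x_t+\theta_t\big)\\
\text{s.t.}\quad & x_t\in X_t(x_{t-1},\omega)\\
& w(s)^\top\theta_t\ge\alpha+\beta^\top x_t,\qquad (s,\alpha,\beta)\in S_t\\
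& |\mu_t|\le L_t,\quad \varphi_t\ge -M_t.
\end{aligned}
\tag{4}
$$

Here $\theta_t$ abbreviates $(\mu_t+\varphi_t,\varphi_t)^\top$. Thus $w(s)^\top\theta_t=s\mu_t+\varphi_t$, and (4) is the subproblem (21)–(22) of [3]. The last stage has no variables $\mu_T,\varphi_T$, and $\theta_T=0$. Note that a convex combination of cuts is implied by those cuts.

The constants $L_t$ and $M_t$ are taken in [3] to be sufficiently large for (4) to be a solvable lower approximation. We make this precise as follows.

**Assumption 5** *Problem (4) has an optimal solution for every weight, outcome, and achievable incoming state. For each achievable $x_t$ and each weight, some optimal continuation from $x_t$ has a cost vector $\theta_t$ that satisfies the bounds in (4).*

For instance, all sufficiently large constants qualify when the achievable decisions are bounded.

Given the lists $S$, let $\pi^\lambda$ be the policy that follows the solver's solution of (4) at weight $\lambda$ in every stage.

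## 3 Bi-objective stochastic dual dynamic programming

We first describe the operation $\mathrm{Cut}(t,\hat x,\lambda)$. For each $\omega\in\Omega_{t+1}$, solve the stage-$(t+1)$ problem (4) at $(\hat x,\lambda,\omega)$ to obtain an optimal basis $\mathcal B_\omega$. Let

$$
[a,b]=\bigcap_{\omega\in\Omega_{t+1}} I(\mathcal B_\omega),
$$

an interval containing $\lambda$. For a weight $s$ and an incoming state $x$, the expected dual objective of these bases has the form $\alpha(s)+\beta(s)^\top x$. The functions $\alpha$ and $\beta$ are affine in $s$. Like $a$ and $b$, they are determined by $S_{t+1}$ and the bases alone. By weak and strong duality,

$$
\alpha(s)+\beta(s)^\top x\le\mathbb{E}\big[V_{t+1}^S(x,s,\omega_{t+1})\big]
\tag{5}
$$

for all $s\in[a,b]$ and achievable $x$, with equality at $(x,s)=(\hat x,\lambda)$.

There are two ways to store the result in $S_t$:

- *Point cuts*, as in [3]: store $(\lambda,\alpha(\lambda),\beta(\lambda))$.
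- *Endpoint cuts*: store $(a,\alpha(a),\beta(a))$ and $(b,\alpha(b),\beta(b))$.

Either way, the point cut afterwards lies in the convex hull of $S_t$. A cut that is already in the list is not stored again. Endpoint cuts require ratio tests on the bases at hand, but no additional linear programs.

---

**Algorithm 1:** Bi-objective SDDP

Start with empty lists and $\lambda=1$, and repeat the following iteration.

1. *Sample.* Draw a scenario $\omega_2,\dots,\omega_T$ and a stage $\tau\in\{1,\dots,T\}$.
2. *Forward pass.* Follow $\pi^\lambda$ along the scenario to obtain $\hat x_1,\dots,\hat x_{T-1}$.
3. *First cuts.* For $t=T-1,\dots,1$, call $\mathrm{Cut}(t,\hat x_t,\lambda)$.
4. *Weight update.* Obtain $\lambda'<\lambda$ from the stage-$\tau$ problem (4) at $(\hat x_{\tau-1},\lambda,\omega_\tau)$.
5. *Second cuts.* For $t=T-1,\dots,1$, call $\mathrm{Cut}(t,\hat x_t,\lambda')$.
6. *Prune.* Delete each cut that is a convex combination of others in its list.
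7. Set $\lambda\leftarrow\lambda'$ if $\lambda'>0$, and $\lambda\leftarrow 1$ otherwise.

---

The samples in step 1 are independent and identically distributed, and every pair of a scenario and a stage has positive probability. With point cuts, this is Algorithm 3 of [3]. Nothing below depends on whether new cuts take effect immediately or at the end of their pass.

### 3.1 Bounds

We need a bound on the approximate values and a bound on the number of cuts.

**Lemma 1** *Let Assumptions 1–5 hold. With either kind of cut, $V_t^S\le V_t$ at all achievable states throughout Algorithm 1.*

*Proof* Call $(s,\alpha,\beta)\in S_t$ *valid* if $\alpha+\beta^\top x\le Q_t(x,s)$ for all achievable $x$. Suppose that all stored cuts are valid, as is the case initially. Let $x_t$ solve (3) at weight $\lambda$, and take $\theta_t$ from Assumption 5. Since $\theta_t$ is the cost vector of a continuation, $w(s)^\top\theta_t\ge Q_t(x_t,s)$ for every $s$, with equality at $s=\lambda$. Thus $(x_t,\theta_t)$ is feasible in (4) with objective value $V_t$, and so $V_t^S\le V_t$ in every stage. By (5), the next cuts to be stored are also valid, and the result follows by induction. $\square$

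**Lemma 2** *Let Assumptions 1–5 hold. With endpoint cuts, Algorithm 1 generates only finitely many distinct cuts.*

*Proof* The endpoint cuts for stage $t$ are determined by the list $S_{t+1}$ and one basis for each $\omega\in\Omega_{t+1}$. If finitely many cuts are possible in stage $t+1$, then there are finitely many such lists and bases, and hence finitely many possible cuts in stage $t$. Stage $T$ has no cuts, so backward induction completes the proof. $\square$

### 3.2 Convergence

**Theorem 1** *Let Assumptions 1–5 hold, and run Algorithm 1 with endpoint cuts. Almost surely, after finitely many iterations, every iteration starts with the same lists $S$, and:*

- *i) $V_1^S(\lambda)=V_1(\lambda)$ for all $\lambda\in[0,1]$;*
- *ii) the forward passes use a finite set $R$ of weights, each infinitely often, and $\pi^\lambda$ is Pareto-optimal for every $\lambda\in R$; and*
- *iii) the Pareto frontier of (1) is the set of non-dominated points of $\operatorname{conv}\{z(\pi^\lambda):\lambda\in R\}$.*

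*With point cuts, the same holds on almost every run that generates finitely many distinct cuts.*

The idea is as follows. Once the cuts have settled, the first and second cuts say that $\theta_t$ covers the expected objective of the next stage at two different weights, and hence on the interval between them. Summing over the stages shows that the lower bound is attained by a policy on an interval of weights.

*Proof* By Lemma 2, it suffices to treat runs with finitely many distinct cuts, of either kind.

*Step 1: the algorithm settles.* The lists and weight at the start of an iteration are determined by the preceding samples, so only countably many such configurations are possible. At each visit to a configuration, a given sample has a fixed positive probability, whatever the past. Hence, almost surely, a configuration that occurs infinitely often is paired with every sample infinitely often. Fix a run with this property and with finitely many distinct cuts.

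The convex hull of each list never shrinks, so it is eventually constant. From then on the feasible regions and optimal values of (4) do not change. Pruning leaves exactly the vertices of each hull, so all later iterations start with the same lists $S$.

Every updated weight is $\min I(\mathcal B)$ for one of finitely many bases. Thus, eventually, the forward passes use only the finite set $R$ of weights that they use infinitely often. The weight decreases strictly until it is reset, so $1\in R$. We now disregard all earlier iterations.

Whenever $\mathrm{Cut}(t,x_t,s)$ is called, its point cut lies in the convex hull of $S_t$. By the equality case of (5), every $\theta_t$ that is feasible together with $x_t$ in (4) then satisfies

$$
w(s)^\top\theta_t\ge\mathbb{E}\big[V_{t+1}^S(x_t,s,\omega_{t+1})\big].
\tag{6}
$$

*Step 2: a one-stage inequality.* Fix $\lambda\in R$, and let $(x_t,\theta_t)$ be the random solutions of (4) under $\pi^\lambda$. We claim that, for all $s\le\lambda$ sufficiently close to $\lambda$,

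$$
w(s)^\top\theta_t\ge\mathbb{E}\big[w(s)^\top(C_{t+1}x_{t+1}+\theta_{t+1})\,\big|\,\omega_1,\dots,\omega_t\big],\qquad t=1,\dots,T-1.
\tag{7}
$$

Fix $t$ and a history $\omega_1,\dots,\omega_t$. For each $\omega\in\Omega_{t+1}$, some iteration at weight $\lambda$ samples this history, followed by $\omega$, together with $\tau=t+1$. By Assumption 1, its forward pass reaches $x_t$. Let $\lambda_\omega<\lambda$ be its updated weight, and put $\lambda'=\max_\omega\lambda_\omega$.

The iteration attaining this maximum calls both $\mathrm{Cut}(t,x_t,\lambda)$ and $\mathrm{Cut}(t,x_t,\lambda')$. So (6) holds at $s=\lambda$ and at $s=\lambda'$. Both weights lie in every interval $[\lambda_\omega,\lambda]$, so by (2) the right-hand sides of (6) and (7) agree at these weights. Both sides of (7) are affine in $s$, and hence (7) holds for this history on all of $[\lambda',\lambda]$. There are finitely many histories, which proves the claim.

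*Step 3: telescoping.* Take expectations in (7), sum over $t$, and use $\theta_T=0$. This gives

$$
w(s)^\top(C_1x_1+\theta_1)\ge w(s)^\top z(\pi^\lambda).
$$

Let $\lambda^-<\lambda$ be the updated weight in some iteration at weight $\lambda$ with $\tau=1$. By (2), the left-hand side equals $V_1^S(s)$ on $[\lambda^-,\lambda]$. For $s\le\lambda$ close to $\lambda$, Lemma 1 now yields

$$
V_1^S(s)\ge w(s)^\top z(\pi^\lambda)\ge V_1(s)\ge V_1^S(s).
$$

The first two terms are affine on $[\lambda^-,\lambda]$ and agree near $\lambda$, so they agree on the whole interval. The last two inequalities hold at every weight. Therefore

$$
V_1^S(s)=w(s)^\top z(\pi^\lambda)=V_1(s)\qquad\text{for all } s\in[\lambda^-,\lambda].
\tag{8}
$$

*Step 4: the frontier.* The finite set $R$ contains $1$, and each $\lambda^-$ is either $0$ or a smaller element of $R$. So the intervals $[\lambda^-,\lambda]$, $\lambda\in R$, cover $[0,1]$, and (8) gives i). Each interval contains a weight in $(0,1)$, at which a policy dominating $\pi^\lambda$ would be strictly cheaper. This gives ii).

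Finally, let $H=\operatorname{conv}\{z(\pi^\lambda):\lambda\in R\}$. Every point of $H$ is a cost vector, because (1) is linear. By (8), every cost vector $z$ satisfies $w(s)^\top z\ge\min_{h\in H}w(s)^\top h$ for all $s\in[0,1]$. The separating hyperplane theorem then gives $z\in H+\mathbb{R}_+^2$. Hence $H$ and the set of cost vectors have the same non-dominated points, which is iii). $\square$

## 4 A simple counterexample

With point cuts, Theorem 1 fails without the finiteness condition.

**Theorem 2** *There are a deterministic two-stage instance and a solver, satisfying Assumptions 1–5 and all the assumptions of [3], for which Algorithm 1 with point cuts behaves as follows with positive probability. After every iteration, $V_1^S(1/3)<V_1(1/3)-1$, and one fixed vertex of the Pareto frontier is attained by none of the policies $\pi^\lambda$, $\lambda\in[0,1]$.*

*Proof* Let $x$ and $u$ be first-stage variables, and $y$ a second-stage variable, in:

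$$
\begin{aligned}
\min\quad & f_1=x+9u\\
& f_2=-2x-3u+y\\
\text{s.t.}\quad & x+u\le 2\\
& y\ge x\\
& y\ge 3x-2\\
& x,u,y\ge 0.
\end{aligned}
\tag{9}
$$

The first-stage region is compact and the second stage always has an optimal solution. Assumption 5 holds for any $L_1\ge 4$ and $M_1>0$. At weight $1/3$ the objective is $-x+u+\tfrac23y$, whose unique minimizer is $(x,u,y)=(1,0,1)$. Thus $V_1(1/3)=-1/3$, and $(1,-1)$ is a vertex of the frontier.

*The solver.* Let $\sigma_1$ and $\sigma_2$ be the surplus variables of the two second-stage constraints. When $x=0$, the bases $\{y,\sigma_2\}$ and $\{\sigma_1,\sigma_2\}$ are both optimal at every weight. Both give $y=0$, which minimizes both objectives, so either choice complies with [3, Assumptions 1 and 2]. Let the solver return the first when $\lambda>0$ and the second when $\lambda=0$. Dropping stage subscripts, the point cuts generated at $x=0$ are

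$$
\lambda\mu+\varphi\ge(1-\lambda)x\quad\text{if }\lambda>0,
\qquad\qquad
\varphi\ge 0\quad\text{if }\lambda=0.
$$

At $x=0$, a weight update with $\tau=2$ always returns $0$.

*An invariant.* The first forward pass has $\lambda=1$ and returns $x=u=0$. Suppose that this iteration draws $\tau=2$, an event of positive probability. We claim that each later iteration starts, for some $r\in(1/2,1]$, with a weight $\lambda\in[r,1]$ and exactly the cuts

$$
\varphi\ge 0,\qquad r\mu+\varphi\ge(1-r)x,\qquad \mu+\varphi\ge 0.
\tag{10}
$$

This is true of the second iteration, with $r=1$ and the last two cuts coinciding.

Given (10), the least value of $s\mu+\varphi$ is found by interpolating the three right-hand sides linearly in $s$. The bounds on $\mu$ and $\varphi$ do not interfere. So the first-stage objective at weight $s$ reduces to

$$
f(s)\,x+(12s-3)\,u,\qquad\text{where } f(s)=3s-2+\min\Big\{1-s,\ \frac{(1-r)s}{r}\Big\}.
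\tag{11}
$$

The function $f$ is strictly increasing, and it vanishes at

$$
\rho=\frac{2r}{2r+1}\in\Big(\frac12,\,r\Big).
$$

At $\lambda\in[r,1]$ both coefficients in (11) are positive, so every optimal solution has $x=u=0$. The first cut is then a convex combination of the last two cuts in (10). There are two cases.

- If $\tau=2$, the second cut is $\varphi\ge 0$ and the weight is reset to $1$.
- If $\tau=1$, then $\lambda'\ge\rho>1/2$, because $x=u=0$ is not optimal below $\rho$. After the second cut and pruning, (10) holds with $r$ replaced by $\min\{r,\lambda'\}$.

This proves the claim.

*The failure.* Since $r>1/2$, we have $f(1/3)<-2/3$. Taking $x=2$ in (11) gives $V_1^S(1/3)<-4/3=V_1(1/3)-1$.

The vertex $(1,-1)$ requires $(x,u)=(1,0)$. This is the midpoint of an edge of the first-stage region, so it can minimize (11) only at $s=\rho$. By (2), the solver's solution at $\rho$ remains optimal slightly below $\rho$, so it is not $(1,0)$. Hence no policy $\pi^\lambda$ attains the vertex. $\square$

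Adding a forward pass at $\lambda=0$ would not help: it would choose $(x,u)=(0,2)$ and generate $\varphi\ge 0$ again.

The example also locates the gap in [3]. The proof of Theorem 2 there deduces from pruning that the master problem has finitely many bases, and Theorems 3 and 4 build on that proof. In (10), pruning does keep the list to at most three cuts. However, the middle cut keeps moving: iterating $r\mapsto\rho$ gives $1,\ 2/3,\ 4/7,\ 8/15,\dots$, which never reaches $1/2$. With endpoint cuts, the very first call stores $\varphi\ge x$ and $\mu+\varphi\ge 0$, and these imply the entire sequence.

## 5 Conclusion

Under the assumptions of [3], bi-objective SDDP with endpoint cuts almost surely finds the Pareto frontier in finitely many iterations, and the proof needs little beyond linear programming duality. With the original point cuts, the same argument applies when the number of distinct cuts is finite, but otherwise the algorithm can fail. Our counterexample uses the solver's freedom to choose among degenerate optimal bases. We leave open whether some stricter rule for that choice makes point cuts converge on every multistage instance.
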